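# Partial Cover with Several Requirements: An ETH-Tight Reduction to Prize-Collecting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Könemann, Parekh and Segev showed that a Lagrangian multiplier preserving $r$-approximation for a prize-collecting covering problem yields a $(\frac43+\epsilon)r$-approximation for its partial cover version, which has one profit requirement. We extend their theorem to any fixed number $k$ of requirements, assuming that the prize-collecting algorithm still applies once all sets above a cost threshold are deleted. Our guarantee is $(1+\epsilon)\rho(r,k)$, where $\rho(r,k)$ is the value of an explicit extremal problem. Under the Exponential Time Hypothesis (ETH), no factor below $\rho(r,k)$ is achievable in this generality, for any $r$ and $k$.

We prove that $\rho(r,1)\le\frac43r$. For $k\ge2$ we prove that $\rho(r,k)\le r+\frac{k\ln k}{k-1}$, with equality when $r\ge\frac{k^2\ln k}{(k-1)^2}$. For fixed $r$, the factor grows as $\sqrt{\ln k}$, and we determine the leading constant. In particular, $\rho(1,k)=(1+o(1))\sqrt{\pi\ln k}$.

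**Keywords:** Partial cover, Lagrangian relaxation, multiple requirements, hardness of approximation.

## 1 Introduction

Partial covering problems allow a solution to ignore elements that are expensive to serve. A single bound on the total coverage gives no control over which elements are ignored, and this has motivated models with a separate bound for each of several groups.

An instance of *$k$-requirement partial cover* consists of a ground set $U$, a family $\mathcal S\subseteq2^U$ with non-negative costs $c$, profit functions $p_1,\dots,p_k:U\to\mathbb Q_+$, and bounds $P_1,\dots,P_k$. Write $\mathrm{cov}(F)$ for the set of elements covered by $F\subseteq\mathcal S$. We seek a cheapest $F$ with $p_i(\mathrm{cov}(F))\ge P_i$ for all $i$, and denote its cost by OPT. The case $k=1$ is *generalized partial cover*.

For $k=1$, Könemann, Parekh and Segev [15] gave a general reduction to the prize-collecting problem that loses a factor of $\frac43+\epsilon$. Mestre [16] proved this loss unavoidable for algorithms that vary a single Lagrangian multiplier and use only the sets returned by the prize-collecting subroutine.

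For larger $k$, vertex cover admits an $O(\log k)$-approximation [4] and, for fixed $k$, a $(2+\epsilon)$-approximation [3]. The general results assume a deletion-closed class whose natural set cover LP can be rounded within a factor $\beta$ [12]. Under that assumption, Inamdar and Varadarajan [13] obtained a factor of $O(\beta+\log k)$. Bajpai, Chekuri and Kulkarni [2] obtained $(1+\epsilon)\frac{\mathrm e}{\mathrm e-1}(\beta+1)$ for fixed $k$, extending the bound of Chekuri, Quanrud and Zhang [7] for $k=1$. The theorem of [15] makes no assumption on an integrality gap, and we know of no earlier extension of it to several requirements.

### 1.1 The suggested method

**Preliminaries.** In a *prize-collecting* instance, leaving $e$ uncovered incurs a penalty $\pi(e)$, and the objective is the cost $C$ of the chosen sets plus the total penalty $\Pi$. A polynomial-time algorithm is *$r$-LMP* (Lagrangian multiplier preserving) on a set system if, for all penalties, $C+r\Pi$ is at most $r$ times the optimum. Throughout, $r\ge1$ is rational.

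A *truncation* of a set system is obtained by deleting all sets whose cost exceeds some threshold. We require the LMP property on every truncation. The proof in [15] also uses it on pruned systems, since its preprocessing deletes expensive sets.

Our approximation factor is defined by the following objects. A *template* consists of:

- a finite set $J$ of indices, with probabilities $\alpha_j>0$ summing to 1 and prices $\gamma_j\ge0$;
- a finite set $E$, where each $e\in E$ has a set $J_e\subseteq J$ and a rate $0<y_e\le\alpha(J_e)$;
- non-negative functions $p_1,\dots,p_k$ on $E$.

Put $z_e=1-y_e$. A *plan* is a pair $(t,s)$ with $t\ge0$ and $s\in[0,1]^J$. Its *price* is $t+\sum_j\gamma_js_j$. It is *valid* if

$$\sum_{e\in E}p_i(e)\mu_e\le\sum_{e\in E}p_i(e)z_e\quad\text{for all }i,\qquad\text{where }\ \mu_e=\exp(-ty_e)\prod_{j\in J_e}(1-s_j).\tag{1.1}$$

The *value* of a template is the least price of a valid plan. Let $\rho(r,k)$ be the supremum of the values of templates whose *mean price* $\sum_j\alpha_j\gamma_j$ is at most $r$.

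Informally, the indices are prize-collecting solutions. A plan buys a random $s_j$-fraction of solution $j$ and samples an LP solution with intensity $t$. It then misses $e$ with probability at most $\mu_e$.

**The main results.** Section 2 proves the following two theorems, where $H(m)$ is the $m$th harmonic number.

**Theorem 1.** *Consider a $k$-requirement instance of length $n$, and an algorithm that is $r$-LMP on every truncation of its set system. For any $\epsilon\in(0,1)$, a feasible solution of cost at most $(1+\epsilon)\rho(r,k)\cdot\mathrm{OPT}$ can be found deterministically in time $n^{\mathrm{poly}(k/\epsilon)}$.*

**Theorem 2.** *The function $\rho$ has the following properties.*

1. *$r\le\rho(r,k)\le\min\{H(k+1)\,r,\ r+\frac{k\ln k}{k-1}\}$, where the fraction is read as 1 for $k=1$. Moreover, $\rho(r,1)\le\frac43r$.*
2. *If $k\ge2$ and $r\ge\frac{k^2\ln k}{(k-1)^2}$, then $\rho(r,k)=r+\frac{k\ln k}{k-1}$.*
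3. *For fixed $r$ and $k\to\infty$, we have $\rho(r,k)=\kappa(r)\sqrt{\ln k}+O((\ln k)^{1/4})$, where*
$$\kappa(r)=\int_0^\infty\varphi(u^{-2})\,du,\qquad\varphi(w)=\min\{w,\ r(1-\exp(-w))\}.$$
*Here $\kappa(1)=\sqrt\pi$, and $\sqrt{\pi r}\le\kappa(r)\le2\sqrt r$ in general.*

The case $k=1$ contains the guarantee of [15], although with a larger exponent in the running time.

The algorithm assigns a separate multiplier to every element. This produces an LP solution together with a distribution over prize-collecting solutions that covers each element at least as often as the LP does. The pair forms a template. We find a nearly optimal plan for it, and round that plan without violating any requirement.

### 1.2 Limitations of LMP algorithms

Section 4 proves a matching lower bound. Unlike the bound in [16], it applies to algorithms that inspect the whole instance and may pick any set.

**Theorem 3.** *Assume ETH. For all $r\ge1$, $k\ge1$ and $V<\rho(r,k)$, there is a class of weighted set systems that has an $r$-LMP algorithm for all truncations, but on which $k$-requirement partial cover has no deterministic polynomial-time $V$-approximation.*

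Thus, even when the prize-collecting problem is exactly solvable, the factor must in general grow with the fixed constant $k$. This contrasts with the LP-based setting of [2].

## 2 The Multiple-Requirement Algorithm

We prove Theorem 1 with a factor of $1+O(\epsilon)$, which suffices after rescaling. Assume that $1/\epsilon\ge10$ is an integer, and write $\rho=\rho(r,k)$. We use the bounds $r\le\rho\le H(k+1)r$, which are proved independently in Lemma 7.

### 2.1 Preliminaries

As in [15], we guess the collection $G$ of the $g$ most expensive sets of an optimal solution, for a value $g=\mathrm{poly}(k/\epsilon)$ fixed below. If that solution has at most $g$ sets, enumeration finds it. Otherwise, we pick $G$, set the profits of $\mathrm{cov}(G)$ to zero, lower the bounds $P_i$ accordingly, and truncate at $\min_{S\in G}c(S)$.

Every remaining set costs at most $\mathrm{OPT}/g$, and the rest $O$ of the optimal solution is feasible for the new instance. If $c(O)=0$, the zero-cost sets complete the solution. Otherwise, we guess $B$ with $c(O)\le B\le(1+\epsilon)c(O)$. The algorithm returns the cheapest feasible solution over all guesses, so we analyze only the correct ones.

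Let $\mathcal P$ be the polytope of pairs $(x,y)\in[0,1]^{\mathcal S}\times[0,1]^U$ satisfying
$$c\cdot x\le B,\qquad y_e\le\sum_{S\ni e}x_S\quad(e\in U),\qquad p_i\cdot y\ge P_i\quad(1\le i\le k).$$
It contains the pair of indicator vectors of $O$ and $\mathrm{cov}(O)$.

### 2.2 Obtaining a distribution over solutions

The next lemma uses the ellipsoid method in the manner of Carr and Vempala [6]. See [1] for a related use with several coverage requirements.

**Lemma 4.** *In polynomial time we can find $(x,y)\in\mathcal P$ and collections $F_j\subseteq\mathcal S$ with probabilities $\alpha_j$, such that $\sum_j\alpha_jc(F_j)\le(r+\epsilon)B$ and each $e$ is covered with probability at least $y_e$.*

*Proof.* Consider the following system in the variables $\pi\in\mathbb R_+^U$ and $\theta\in\mathbb R$:
$$\theta+\pi\cdot y\ge(r+\epsilon)B\qquad\text{for every vertex }(x,y)\text{ of }\mathcal P,\tag{2.1}$$
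$$\theta+\pi(\mathrm{cov}(F))\le c(F)\qquad\text{for every }F\subseteq\mathcal S.\tag{2.2}$$
We separate over (2.1) by linear programming. If (2.1) holds, we run the LMP algorithm with penalties $\pi/r$. Comparing its output $F$ with $O$ gives
$$c(F)-\pi(\mathrm{cov}(F))\le rB-\pi(\mathrm{cov}(O))<\theta,$$
so $F$ violates (2.2). The ellipsoid method therefore proves infeasibility using a polynomial-size list $\mathcal L$ of collections.

Now minimize $\sum_{F\in\mathcal L}\alpha_Fc(F)$ over all $(x,y)\in\mathcal P$ and all distributions $\alpha$ on $\mathcal L$ that cover each $e$ with probability at least $y_e$. By duality, this LP has value
$$\sup_{\pi\ge0}\Big(\min_{F\in\mathcal L}\big(c(F)-\pi(\mathrm{cov}(F))\big)+\min_{(x,y)\in\mathcal P}\pi\cdot y\Big).$$
This is at most $(r+\epsilon)B$, because the system restricted to $\mathcal L$ is infeasible. ∎

### 2.3 Composing a fractional solution

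**Lemma 5.** *In time $n^{\mathrm{poly}(k/\epsilon)}$ we can find $q\in[0,1]^{\mathcal S}$ with $c\cdot q\le(1+O(\epsilon))\rho B$, such that picking each $S$ independently with probability $q_S$ meets every requirement in expectation.*

*Proof.* Form a template from Lemma 4 by setting
$$E=\{e:y_e>0\},\qquad J_e=\{j:e\in\mathrm{cov}(F_j)\},\qquad\gamma_j=c(F_j)/B+\epsilon r.$$
Its mean price is at most $(1+2\epsilon)r$. Scaling the prices shows that its value is at most $(1+2\epsilon)\rho$.

Since $\gamma_j\ge\epsilon r$, an optimal plan has at most $2H(k+1)/\epsilon^2$ indices with $s_j\ge\epsilon$. We guess these indices and their values, rounded up to multiples of $\epsilon^2$. Rounding multiplies their price by at most $1+\epsilon$.

For every other index, substitute $s_j=1-\exp(-w_j)$ and charge $\gamma_jw_j\ge\gamma_js_j$. In the optimal plan, $w_j\le s_j/(1-\epsilon)$. The constraints (1.1) are convex in $(t,w)$, so we obtain a convex program of value at most $(1+O(\epsilon))\rho$.

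An approximate solution to this program suffices. A constraint with right-hand side zero is already satisfied by the guessed indices with $s_j=1$. For the others, we let the ellipsoid method err by a factor of $\exp(\epsilon\min_{e\in E}y_e)$, and then add $\epsilon$ to $t$. This yields a valid plan of price at most $(1+O(\epsilon))\rho$.

Define $q$ by
$$1-q_S=\exp(-tx_S)\prod_{j:S\in F_j}(1-s_j).$$
Then $c\cdot q\le tB+\sum_js_jc(F_j)$, which is at most $B$ times the price. Also $\prod_{S\ni e}(1-q_S)\le\mu_e$ for $e\in E$. By (1.1), the expected $i$th profit is at least $p_i\cdot y\ge P_i$. Finally, round $q$ up to polynomially many bits. ∎

### 2.4 Rounding without violating the requirements

We separate deeply covered elements from the others, as in [7, 12]. We obtain concentration by first picking sets of large marginal value, an idea of Bajpai et al. [2]. Their rounding lemma handles submodular functions and loses a factor of $1-\epsilon$ in coverage. For coverage functions, rounding in stages avoids this loss.

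**Lemma 6.** *Given $q\in[0,1]^{\mathcal S}$, we can deterministically find in polynomial time a collection whose $k$ profits are at least their expectations under independent sampling from $q$. Its cost is at most $(1+O(\epsilon))\,c\cdot q+g_0\max_Sc(S)$, where $g_0=\mathrm{poly}(k/\epsilon)$.*

*Proof.* Pick the sets with $q_S=1$ and remove them along with their elements. Put
$$w_S=-\ln(1-q_S),\qquad w_e=\sum_{S\ni e}w_S,\qquad N=\lceil\epsilon^{-1}\ln(k/\epsilon)\rceil.$$
Sampling from $q$ misses $e$ with probability $\exp(-w_e)$. Call $e$ *deep* if $w_e>N$, and *shallow* otherwise.

Consider $N$ rounds, each of which draws every $S$ independently with probability $1-\exp(-(1+\epsilon)w_S/N)$. Overall, $S$ is drawn with probability at most $(1+\epsilon)q_S$, and a deep $e$ is missed with probability at most $\frac\epsilon k\exp(-w_e)$. Define
$$X=\frac{c(\text{drawn sets})}{(1+5\epsilon)\,c\cdot q}+\sum_i\frac{p_i(\text{deep elements missed by the drawn sets})}{\sum_{e\text{ deep}}p_i(e)\exp(-w_e)},$$
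omitting terms with denominator zero. Then $\mathbb EX\le\frac{1+\epsilon}{1+5\epsilon}+\epsilon<1-\epsilon$.

We fix the rounds one at a time, increasing the conditional expectation of $X$ by at most $\epsilon/N$ in each. We also ensure that, for every $i$, the potential
$$\sum_{e\text{ shallow and uncovered}}p_i(e)\exp(-\ell w_e/N)$$
does not increase, where $\ell$ is the number of remaining rounds. At the end, $X<1$ bounds the cost and the missed deep profits, while the potentials bound the missed shallow profits.

At the start of a round, give each uncovered shallow element the weight $v_i(e)=p_i(e)\exp(-(\ell-1)w_e/N)$. The $i$th potential does not increase if this round covers weight at least
$$\Delta_i=\sum_ev_i(e)(1-\exp(-w_e/N)).$$
Let $\eta=\epsilon^3/(10kN)$. While some target $\Delta_i$ is unmet and some set adds at least $\eta\Delta_i$ toward it, pick that set. This uses at most $k\lceil1/\eta\rceil$ extra sets.

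For each target that is still unmet, let $G_i$ be the weight covered by these extra sets together with this round's draws, and let $\bar G_i=\mathbb EG_i$. For $a\in[0,1]$ we have $\exp(-a)(1-\exp(-\epsilon a))\ge\frac\epsilon3(1-\exp(-a))$. Taking $a=w_e/N$ gives $\bar G_i\ge(1+\epsilon/3)\Delta_i$.

Removing one drawn set lowers $G_i$ by at most $\eta\Delta_i$, and these decrements sum to at most $G_i$. The Efron–Stein inequality [5, Thm. 3.1] bounds the variance by the expected sum of the squared decrements. Hence $\mathrm{Var}\,G_i\le\eta\Delta_i\bar G_i$, and
$$Y_i=\frac{(G_i-\bar G_i)^2}{(\bar G_i-\Delta_i)^2}\qquad\text{satisfies}\qquad\mathbb EY_i\le\frac{10\eta}{\epsilon^2}=\frac{\epsilon}{kN}.$$

Fix this round's draws by applying the method of conditional expectations to $X+\sum_iY_i$. This requires only the miss probabilities of elements and of pairs of elements. Afterwards, the conditional expectation of this sum exceeds the previous conditional expectation of $X$ by at most $\epsilon/N$, so it is below 1. Thus each $Y_i<1$, which implies $G_i>\Delta_i$.

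The lemma follows with $g_0=Nk\lceil1/\eta\rceil$. For rational arithmetic, round each $\exp(-w_S/N)$ down and each drawing probability up, to polynomially many bits. These changes only increase coverage, and their cost is absorbed in $O(\epsilon)$. ∎

Taking $g=g_0/\epsilon$, Lemmas 5 and 6 give a feasible solution of cost at most
$$c(G)+(1+O(\epsilon))\rho B+\epsilon\,\mathrm{OPT}\le(1+O(\epsilon))\rho\cdot\mathrm{OPT}.$$
This proves Theorem 1.

### 2.5 Deriving the approximation factor

Lemmas 7–11 prove Theorem 2. In each upper bound, we fix a template of mean price at most $r$.

**Lemma 7.** *$r\le\rho(r,k)\le H(k+1)r$, and $\rho(r,1)\le\frac43r$.*

*Proof.* A single index of price $r$ and a single element of rate 1 and positive profit give the lower bound.

For the upper bounds, minimize the mean price over distributions $\beta$ on $J$ with $\sum_ep_i(e)\beta(J_e)\ge p_i\cdot y$ for all $i$. Since $\alpha$ is feasible, a basic optimum has mean price $A\le r$ and support size $m\le k+1$.

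We show by induction on $m$ that for any such distribution, feasible or not, some $s$ of price at most $H(m)A$ satisfies $\prod_{j\in I}(1-s_j)\le1-\beta(I)$ for all $I\subseteq J$. For the basic optimum, $(0,s)$ is then valid. The claim is clear if $m=1$ or $A=0$. Otherwise, put
$$a_j=\frac{\beta_j\gamma_j}A,\qquad f(b)=\frac{H(m)b-1/m}{H(m-1)-1+b}.$$
The function $f$ is concave and $f(1/m)=1/m$, so $\sum_jf(\beta_j)\le1=\sum_ja_j$, with both sums over the support. Hence some $j$ has $a_j\ge f(\beta_j)$, which rearranges to
$$a_j+H(m-1)\frac{1-a_j}{1-\beta_j}\le H(m).$$
Set $s_j=\beta_j$ and apply induction to $\beta$ conditioned on avoiding $j$. The last inequality bounds the price. The product over $I\setminus\{j\}$ is at most $1-\beta(I\setminus\{j\})/(1-\beta_j)$, which gives the claim whether or not $j\in I$.

For $k=1$ we use the argument of [15]. The case $m=1$ is covered above, so let the support be $\{1,2\}$, where index 1 covers at least as much profit as index 2. Put $a=\beta_1$. The plans $s=(1,0)$ and $s=(a,1)$, with $t=0$, are both valid. The smaller price $v$ satisfies
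$$\tfrac34v\le(a^2+1-a)v\le a^2\gamma_1+(1-a)(a\gamma_1+\gamma_2)=A\le r.\qquad∎$$

For $0<z\le1$, define
$$\psi(z)=\frac{\ln(1/z)}{1-z}=\int_0^1\frac{du}{u+(1-u)z},\qquad\psi(1)=1.$$
The integral shows that $\psi$ is decreasing, and that $z\psi(z)=\psi(z)+\ln z$ is increasing and concave. Note that $\psi(1/k)=\frac{k\ln k}{k-1}$.

**Lemma 8.** $\rho(r,k)\le r+\psi(1/k)$.

*Proof.* For each $j$, set $s_j=1$ and all other coordinates to zero, and let $t_j$ be the least $t$ that makes the plan valid. It is finite, since $j\notin J_e$ implies $y_e,z_e>0$. It suffices to prove $\sum_j\alpha_jt_j\le\psi(1/k)$.

Assign each $j$ with $t_j>0$ to a constraint that fails at $t=0$ and is tight at $t_j$. Suppose that the indices assigned to constraint $i$ have total probability $\theta=\theta_i>0$. Multiplying the tight constraint by $\exp(t_j)$ gives
$$\sum_ep_i(e)\,\mathbf 1[j\notin J_e]\exp(z_et_j)=\exp(t_j)\sum_ep_i(e)z_e>0.$$
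Take expectations over $j\sim\alpha$, conditioned on being assigned to $i$, and put $M=\mathbb E\exp(t_j)$. Elements with $z_e=0$ contribute to neither side. Therefore some $e$ with $z=z_e\in(0,1)$ satisfies
$$zM\le\mathbb E\big[\mathbf 1[j\notin J_e]\exp(zt_j)\big]\le\min\{1,z/\theta\}^{1-z}M^z,$$
where the second step is Hölder's inequality. It follows that
$$\mathbb Et_j\le\ln M\le\psi(z)+\ln\min\{1,z/\theta\}\le\psi(\theta).$$
The last step uses the monotonicity of $\psi$ when $z\ge\theta$, and that of $\psi(z)+\ln z$ when $z\le\theta$. Since $\sum_i\theta_i\le1$, concavity gives $\sum_j\alpha_jt_j\le\sum_i\theta_i\psi(\theta_i)\le\psi(1/k)$. ∎

**Lemma 9.** *If $k\ge2$ and $r(1-1/k)\ge\psi(1/k)$, then $\rho(r,k)\ge r+\psi(1/k)$.*

*Proof.* Take $k$ equally likely indices of price $r$. Let $e_0$ have $J_{e_0}=J$ and rate 1. For $1\le i\le k$, let $e_i$ have $J_{e_i}=J\setminus\{i\}$ and rate $y=1-1/k$. Set $p_i(e_0)=W$ and $p_i(e_i)=1$, with all other profits zero.

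As $W\to\infty$, optimal plans have a limit point of price at most $\rho(r,k)$, with $\mu_{e_0}=0$ and every $\mu_{e_i}\le1/k$. So some $s_j=1$. Let $a=\sum_{l\ne j}s_l$.

If $a\ge y$, the price is at least $r+ry\ge r+\psi(1/k)$. Otherwise $\exp(-ty)(1-a)\le\mu_{e_j}\le1/k$, so the price is at least $r+ra+\ln(k(1-a))/y$. This expression is concave on $[0,y]$, and its endpoint values are $r+\psi(1/k)$ and $r+ry$. ∎

For the last two lemmas, fix $r$, let $k$ be large, and put $N=\lceil(\ln k)^{3/4}\rceil$. Given $K>0$, let $w_\ell=\frac K{\ell(\ell+1)}$, so that $\sum_{\ell\ge m}w_\ell=K/m$. Comparison with $\int\varphi(K/u^2)\,du$ gives
$$\kappa(r)\sqrt K-2r-K/N\ \le\ \sum_{\ell=1}^N\varphi(w_\ell)\ \le\ \kappa(r)\sqrt K.\tag{2.3}$$

**Lemma 10.** $\rho(r,k)\le\kappa(r)\sqrt{\ln k}+O((\ln k)^{1/4})$.

*Proof.* Let $K=\ln k+2N+2$, and draw $j_{-1},j_0,\dots,j_N$ independently from $\alpha$. Start with $t=2+K/(N+1)$, with $s_{j_{-1}}=s_{j_0}=1$, and with all other coordinates zero. For $\ell=1,\dots,N$, add $w_\ell$ to $t$ if $\varphi(w_\ell)=w_\ell$, and otherwise multiply $1-s_{j_\ell}$ by $\exp(-w_\ell)$. The final $t$ is not random. By (2.3), the expected price is at most
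$$\kappa(r)\sqrt K+2r+2+K/(N+1).\tag{2.4}$$

If $z_e=0$ or $\psi(z_e)\le t$, then $\mu_e\le z_e$ always. Call the other elements *critical*. For these, $tz_e<z_e\psi(z_e)\le1$, so $ty_e\ge t-1$.

Call a critical element *bad* if $\mu_e>z_e/2$. For a bad $e$, both $j_{-1}$ and $j_0$ lie outside $J_e$. If exactly $m\ge1$ of $j_0,\dots,j_N$ lie outside $J_e$, then
$$-\ln\mu_e\ge1+\frac K{N+1}+\sum_{\ell=m}^Nw_\ell=1+\frac Km.$$
Being bad therefore requires $z_e^m<\exp(-K)$. Summing over the patterns of misses, $e$ is bad with probability at most $z_e2^{N+1}\exp(-K)$.

The plan is valid if, for each $i$, the bad elements have profit at most $\frac12\sum_{e\text{ critical}}p_i(e)z_e$. By Markov's inequality, this fails with probability at most $k2^{N+2}\exp(-K)\le\exp(-N)$. Some valid plan thus has price at most (2.4) divided by $1-\exp(-N)$. ∎

**Lemma 11.** $\rho(r,k)\ge\kappa(r)\sqrt{\ln k}-O((\ln k)^{1/4})$.

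*Proof.* Let $K=\ln k-2N-1$ and $d_\ell=\ell\lceil\exp(K/\ell)\rceil$. Take $J=[d_1]\times\dots\times[d_N]$, with uniform probabilities and all prices equal to $r$.

For each $\ell\le N$ and each $\ell$-subset $A\subseteq[d_\ell]$, create an element $e$ with $J_e=\{j:j_\ell\notin A\}$ and $z_e=\ell/d_\ell\le\exp(-K/\ell)$. There are at most $\sum_\ell6^\ell\exp(K)\le k$ elements, so each can have a constraint of its own.

Consider a valid plan, and sort the numbers $-\ln(1-s_j)$ as $v_1\ge v_2\ge\cdots$. Any $\ell$ indices lie outside $J_e$ for some element $e$ of level $\ell$. Therefore
$$t+\sum_{i>\ell}v_i\ge K/\ell\qquad(1\le\ell\le N).$$

We claim that $t+\sum_i\min\{v_i,a\}\ge\sum_{\ell\le N}\min\{w_\ell,a\}$ for every $a>0$. Let $m$ be the number of $v_i\ge a$. The left side is at least $K$ if $m=0$, at least $ma+K/m$ if $1\le m\le N$, and at least $Na$ if $m>N$. Each of these quantities bounds the right side.

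The function $\varphi$ is concave, increasing and bounded, with $\varphi(0)=0$ and initial slope 1. It is therefore an average of the functions $\min\{\cdot,a\}$. Averaging the claim shows that the price is at least
$$t+\sum_i\varphi(v_i)\ge\sum_{\ell\le N}\varphi(w_\ell),$$
and (2.3) completes the proof. ∎

The stated values of $\kappa$ follow from $\int_0^\infty(1-\exp(-u^{-2}))\,du=\sqrt\pi$ and from $r(1-\exp(-w/r))\le\varphi(w)\le\min\{w,r\}$.

## 3 Applications

LMP algorithms for several covering problems are collected in [15, Secs. 3–4]. Their factors are 1 for totally unimodular cover, 2 for laminar cover and multicut on trees, and $d$ for incidence matrices with at most $d$ blocks of consecutive ones per row. These classes are closed under deleting sets; for multicut, one contracts the corresponding edge. Elements that become uncoverable contribute equally to both sides of the LMP inequality. Theorems 1 and 2 thus give the following.

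**Theorem 12.** *For fixed $k\ge2$ and $\epsilon>0$, the $k$-requirement versions of these problems, with arbitrary costs and profits, have deterministic polynomial-time approximations with factors*

- *$H(k+1)+\epsilon$ for totally unimodular cover;*
- *$2+\frac{k\ln k}{k-1}+\epsilon$ for laminar cover and multicut on trees;*
- *$(1+\epsilon)(d+\frac{k\ln k}{k-1})$ for $d$-interval cover.*

For $k=2$, the first two factors are about $1.83$ and $3.39$, whereas the general theorem of [2] gives about $3.16$ and $4.75$. For large $k$, the bounds of [2] are better on these classes, since they exploit the integrality gap.

## 4 Hard Instances with Prize-Collecting Algorithms

We now prove Theorem 3. As in Mestre's example [16], decoy sets allow the prize-collecting algorithm to compete with a good solution without revealing it. Here that solution is hidden computationally, using partition systems in the style of Feige [9]. The main difficulty is to handle every penalty function, including those correlated with the hidden solution.

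### 4.1 Two tools

We use two published results.

- **Parameterized inapproximability** [11, Thm. 1.2]. Under ETH there is $\epsilon_0>0$ for which the following problem has no $f(m)n^{O(1)}$-time algorithm, for any computable $f$. Given a 2-CSP of size $n$ with $m$ variables, decide whether it is satisfiable (YES) or every assignment violates at least an $\epsilon_0$ fraction of its constraints (NO).
- **Parallel repetition** [8, Cor. 1.2]. If a projection game, possibly with parallel edges, has value at most $1-a$, then its $\ell$-fold repetition has value at most $(1-a^2/16)^\ell$.

Call a quantity *bounded* if it is at most a computable function of $m$ and the fixed constants.

A *label system* is a biregular bipartite multigraph whose left vertices are called *blocks*. Each block has a non-empty set of labels. Each edge $f$ maps every label $\lambda$ of its block to a *symbol* $f(\lambda)\in\Sigma$. Property (a) below is a form of Khot's smoothness [14], and the construction uses the vector-valued Hadamard encoding, as in [11].

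**Lemma 13.** *For fixed $\delta>0$, a 2-CSP can be transformed, in time $n^{O(1)}$ times a bounded factor, into a label system with a bounded number of edges and $N\ge1/\delta$ blocks, such that:*

*(a) Distinct labels of a block give the same symbol on at most a $\delta$ fraction of its edges.*

*(b) For any function $g$ on the blocks, the average of $g$ over the edges at a random right vertex has variance at most $\delta\,\mathrm{Var}\,g$.*

*(c) In the YES case, some labeling makes all edges at each right vertex carry the same symbol.*

*(d) In the NO case, under any labeling, two independent random edges at a random right vertex carry the same symbol with probability at most $\delta$.*

*Proof.* Replace the constraints on each pair of variables by $\lceil m^2\omega\rceil$ copies of their conjunction, where $\omega$ is their share of all constraints. This leaves at most $2m^2$ constraints and a gap of $\epsilon_0/2$. We may assume that each constraint is satisfiable on its own. Embed the alphabet in $\mathbb F^d$, where $\mathbb F$ is a fixed field of size at least $1/\delta$ and $d$ is minimal.

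The right vertices are the points of $\mathbb F^m$. A block consists of a constraint, say on the variables $i,j$, and two vectors $u,v\in\mathbb F^m$. Its labels are the tuples $(a_i,a_j,A,A')\in(\mathbb F^d)^4$ in which $(a_i,a_j)$ satisfies the constraint. For each $x\in\mathbb F^3$, it has an edge to
$$u+x_1\mathbf e_i+x_2\mathbf e_j+x_3v,\qquad\text{carrying the symbol}\qquad A+x_1a_i+x_2a_j+x_3A'.$$

A non-zero affine map vanishes on at most a $1/|\mathbb F|$ fraction of its domain, which gives (a).

For a random block, edges $x,x'$ with $x_3\ne x_3'$ have independent uniform endpoints. Hence averaging from right to left has squared norm at most $1/|\mathbb F|$ on functions of mean zero. The same holds for its adjoint, which gives (b).

A satisfying assignment $a$ gives (c), through the symbols $\sum_iw_ia_i$ at the points $w$.

In the NO case, let $g$ assign symbols to the right vertices. For each $u$, the assignment $a_i=g(u+\mathbf e_i)-g(u)$ violates at least an $\epsilon_0/2$ fraction of the constraints. In any block formed from $u$ and a violated constraint, every label disagrees with $g$ on one of the edges $(0,0,0)$, $(1,0,0)$, $(0,1,0)$. The projection game therefore has value at most $1-\epsilon_0/(2|\mathbb F|^3)$.

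A constant number of parallel repetitions lowers the value to $\delta$ and preserves (a)–(c). Property (d) follows, since assigning each right vertex its most frequent symbol attains value at least the collision probability. ∎

The second tool is proved by an energy-increment argument, as in weak regularity lemmas [10].

**Lemma 14.** *For every finite set $\Omega$, integer $L\ge1$ and $\eta\in(0,1)$, there is a computable $C$ with the following property. For any alphabet $\Sigma^*$, we can construct in time $C|\Sigma^*|^{O(1)}$ a multiset $\mathcal H$ of maps $h:\Sigma^*\to\Omega$ such that:*

1. *For each symbol $\sigma$ and uniform $h\in\mathcal H$, the value $h(\sigma)$ is uniform.*
2. *Given $g:\mathcal H\to[0,1]$, we can find a set $Z$ of at most $C$ symbols, in $C$ times polynomial time, with the following property. Let $u(h)\in[0,1]$ depend on the values of at most $L$ symbols. Replacing, inside $u$, the values of any chosen symbols outside $Z$ by independent uniform values changes $\mathbb E[gu]$ by at most $\eta$.*

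*For constant $g$, the set $Z$ is empty.*

*Proof.* Put $\theta=\eta/3$ and $D=\lceil2L^3/\theta^4\rceil$. Let $h=h_2\circ h_1$. Here $h_1:\Sigma^*\to[D]$ comes from a polynomial-size universal family with collision probability at most $1/D$, and $h_2:[D]\to\Omega$ is uniformly random.

Fix $h_1$. For $A\subseteq[D]$, let $g_A$ be the conditional expectation of $g$ given $h_2|_A$. Starting from $A=\emptyset$, repeatedly add a set $A'$ of at most $L$ coordinates with $\|g_{A\cup A'}-g_A\|_2>\theta$. Each step raises $\|g_A\|_2^2$ by more than $\theta^2$, so the final set $A(h_1)$ has size at most $L/\theta^2$. Define
$$Z=\{\sigma:\Pr[h_1(\sigma)\in A(h_1)]>\theta/L\}.$$
Let $X$ count the symbols of $Z$ mapped into $A(h_1)$. By Cauchy–Schwarz and universality,
$$(|Z|\theta/L)^2\le\mathbb EX^2\le(L/\theta^2)(|Z|+|Z|^2/D),$$
which implies $|Z|\le D$.

With probability at least $1-2\theta$, the map $h_1$ is injective on the symbols read by $u$ and sends the replaced ones outside $A=A(h_1)$. Fix such an $h_1$. Let $A'$ be the image of the symbols read by $u$, and let $\bar u$ be the average of $u$ over the replaced values. Then $u-\bar u$ depends only on $h_2|_{A'}$ and is orthogonal to $g_A$. Hence
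$$|\mathbb E[g(u-\bar u)]|=|\mathbb E[(g_{A\cup A'}-g_A)(u-\bar u)]|\le\theta.$$
The other choices of $h_1$ contribute at most $2\theta$. ∎

### 4.2 The set system

Fix a template of mean price at most $r$ and value greater than $V>0$. Plans of price at most $V$ lie in a compact set, so small perturbations keep the value above $V$. We may thus assume rational data, positive prices, and mean price $r'<r$. Scale each profit function to total at most 1. By compactness, there is $\xi\in(0,1)$ such that every plan of price at most $V$ violates some constraint (1.1) by more than $\xi$.

Choose the following constants, in order:

- $M\ge2V/\xi$;
- an integer $R\ge\max_j\gamma_j$ that makes every $Ry_e$ an integer;
- a large integer $T$, as required in Lemma 15;
- a positive $\delta\le\min\{T^{-7},(r-r')/(4rM|E|)\}$.

Apply Lemma 13. A *cell* $\tau=(f_1,\dots,f_T)$ is a sequence of $T$ edges at a common right vertex. Write $b_i$ for the block of $f_i$, and call $i$ a *position*. Put
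$$Q=\lceil M|E|RN/\min_j\gamma_j\rceil,\qquad L=2TQ,\qquad\eta=\delta/N,\qquad\Omega=[T]\times[R],$$
and let $C$ be given by Lemma 14. Note that $C$ does not depend on the alphabet.

Create a bounded set $\Sigma'$ of new *decoy symbols*, with
$$|\Sigma'|\ge Q\,(2Q+C|E|\cdot\#\text{cells})/\eta.\tag{4.1}$$
Give exactly an $\alpha_j$ fraction of them the *type* $j$. Construct $\mathcal H$ for the alphabet $\Sigma\cup\Sigma'$, and let $n_0$ be the number of pairs $(\tau,h)$.

The ground set consists of the triples $(e,\tau,h)$ with $e\in E$. Each profit function $p$ of the template gives such a triple the profit $p(e)/n_0$, and has the bound $\sum_ep(e)y_e$. There are three kinds of sets.

1. For each label $\lambda$ of a block $b$, the *label set* $X(b,\lambda)$ costs $1/N$. It contains $(e,\tau,h)$ if some position $i$ has $b_i=b$ and $h(f_i(\lambda))\in\{i\}\times[Ry_e]$.
2. For each block $b$, decoy symbol $\sigma$ of type $j$, and $a\in[R]$, the *decoy set* $D(b,\sigma,a)$ costs $\gamma_j/(RN)$. It contains $(e,\tau,h)$ if $j\in J_e$ and some position $i$ has $b_i=b$ and $h(\sigma)=(i,a)$.
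3. Each *singleton* costs $M/n_0$.

We duplicate $\mathcal H$ until $n_0$ exceeds both $MN$ and the bounded factor in the running time of Lemma 16. Lemma 14 still applies, by averaging $g$ over the copies. Every set now costs at most $1/N$.

A collection of label and decoy sets of cost at most $M|E|$ has at most $Q$ members. It therefore reads at most $TQ$ symbols in any cell.

The class in Theorem 3 consists of all these set systems, each encoded together with the data that generates it.

### 4.3 The approximation gap

**Lemma 15.** *For sufficiently large $T$, the optimum is at most 1 in the YES case and exceeds $V$ in the NO case.*

*Proof.* In the YES case, pick the label sets of the labeling in (c), at total cost 1. All positions of a cell carry one symbol, whose value is uniform in $[T]\times[R]$. Exactly a $y_e$ fraction of the triples of each $e$ is therefore covered.

In the NO case, consider a collection of cost at most $V$. Let $n_b$ count its label sets in block $b$, and put $t=\mathbb E_bn_b$. Let $s_\sigma$ be the fraction of pairs $(b,a)$ for which $D(b,\sigma,a)$ is picked. Define
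$$1-s_j=\prod_{\sigma\text{ of type }j}(1-s_\sigma).$$
The plan $(t,s)$ has price at most $V$, so it violates some constraint by more than $\xi$. The singletons supply profit at most $V/M\le\xi/2$. It thus suffices to show that the other sets miss at least a $\mu_e-\xi/2$ fraction of the triples of each $e$.

Asymptotic notation below refers to $T\to\infty$, with constants that depend only on the template and $V$. For a cell $\tau$, let $t(\tau)=\frac1T\sum_in_{b_i}$. Let $s_\sigma(\tau)$ be the fraction of pairs $(i,a)$ for which $D(b_i,\sigma,a)$ is picked. Over a random cell, these have means $t$ and $s_\sigma$. We show that two events hold with probability $1-o(1)$.

*First, the picked labels never give the same symbol at two positions.* Some $n_{b_i}$ exceeds $T^2$ with probability at most $V/T$. Applying (b) to the indicators of single blocks shows that two given positions share a block with probability at most $\delta+1/N\le2\delta$. Now choose one picked label at random in each block that has one, and label the other blocks arbitrarily. By (d), the probability that two given positions lie in distinct blocks with $n_b\le T^2$ and share a symbol is at most $T^4\delta$. A union bound over pairs of positions proves the claim.

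*Second, $|s_\sigma(\tau)-s_\sigma|\le T^{-1/3}$ for all $\sigma$.* The positions are independent given the right vertex, so (b) yields $\mathrm{Var}\,s_\sigma(\tau)\le(\delta+1/T)s_\sigma$. Since $\sum_\sigma s_\sigma=O(1)$, Chebyshev's inequality and a union bound apply.

Fix $e$, and let $\sigma$ range over the decoy symbols with types in $J_e$. In a cell satisfying both events, Lemma 14 with $g=1$ shows that the missed fraction is at least
$$(1-y_e/T)^{Tt(\tau)}\prod_\sigma(1-s_\sigma(\tau))-\eta.$$
Call $\sigma$ *large* if $s_\sigma>T^{-1/6}$, and *small* otherwise. There are $O(T^{1/6})$ large symbols, and every small one has $s_\sigma(\tau)=o(1)$. The missed fraction is therefore at least
$$\prod_{\sigma\text{ large}}(1-s_\sigma)\cdot\exp\Big(-(1+o(1))\Big(y_et(\tau)+\sum_{\sigma\text{ small}}s_\sigma(\tau)\Big)\Big)-o(1).$$
This expression is at most 1, so averaging it over all cells introduces only another $o(1)$ error. Jensen's inequality and $\exp(-s_\sigma)\ge1-s_\sigma$ give an average of at least $\mu_e-o(1)$. ∎

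### 4.4 The prize-collecting algorithm

**Lemma 16.** *There is an $r$-LMP algorithm for all truncations of these set systems.*

*Proof.* If the threshold is below $1/N$, no label set remains. The number of decoy sets is bounded. We enumerate all collections of the remaining ones and complete each optimally with any available singletons. This finds an optimal solution, which is $r$-LMP.

Otherwise, every set remains. Cap each penalty at $M/n_0$, and let $\Pi'(F)$ be the total capped penalty of the elements missed by $F$. Because of the singletons, the optimum equals $c(O)+\Pi'(O)$ for some collection $O$ of label and decoy sets. Comparison with the empty collection gives $c(O)\le M|E|$, so $|O|\le Q$. It suffices to find $F$ with
$$c(F)+r\Pi'(F)\le r\big(c(O)+\Pi'(O)\big),\tag{4.2}$$
and then add the singletons of the missed elements whose penalties were capped.

**The algorithm.** For each pair $(e,\tau)$, let $g(h)$ be $n_0/M$ times the capped penalty of $(e,\tau,h)$, and apply Lemma 14. Let $Z_0$ be the union of the resulting sets of symbols.

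Call a label *$Z$-exposed* if its symbol lies in $Z$ on more than a $\delta$ fraction of the edges of its block. By (a), such a label is determined by these edges and their symbols. Hence a bounded $Z$ exposes a bounded number of labels.

Obtain $Z_{d+1}$ from $Z_d$ by adding all symbols of all $Z_d$-exposed labels. Enumerate all collections of decoy sets and sets of $Z_Q$-exposed labels, and return one minimizing $c(F)+r\Pi'(F)$. The running time is a bounded factor times a polynomial, and hence polynomial after the duplication of $\mathcal H$.

**Replacing unexposed labels.** Since $|O|\le Q$, there is $d\le Q$ such that $Z_d$ and $Z:=Z_{d+1}$ expose the same labels of $O$. Let $O_1$ consist of the sets of these labels and the decoy sets of $O$, and let $O_2=O\setminus O_1$. Every symbol of a label in $O_1$ belongs to $Z$, while no label in $O_2$ is $Z$-exposed.

If $O_2$ is empty, the algorithm examines $O$ itself. Otherwise, let $n_b$ count the sets of $O_2$ in block $b$, and put $t=c(O_2)\ge1/N$. Draw $\sigma_1,\dots,\sigma_Q$ independently and uniformly from $\Sigma'$, and define
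$$O'=\{D(b,\sigma_\ell,a):\ \ell\le n_b,\ a\in[R]\}.$$
The algorithm examines $O_1\cup O'$, and $\mathbb Ec(O')\le r't$. We will prove that
$$\mathbb E\,\Pi'(O_1\cup O')\le\Pi'(O)+M|E|(\delta t+3\eta).\tag{4.3}$$
Since $\eta\le\delta t$ and $4rM|E|\delta\le r-r'$, this gives (4.2) in expectation, and therefore for some outcome.

**Proof of (4.3).** First *trim* each $X(b,\lambda)\in O_2$ by ignoring the positions with $f_i(\lambda)\in Z$. For a given set and position, this happens in at most a $\delta/N$ fraction of the cells, and the hash value selects that position with probability $1/T$. Trimming thus raises $\Pi'(O)$ by at most $M|E|\delta t$.

Now fix $(e,\tau)$ and its function $g$. Let $w=\mathbb E_h[g(h)\mathbf 1[O_1\text{ misses }(e,\tau,h)]]$. For each symbol $\sigma$, let $A_\sigma$ be the set of positions at which the trimmed sets use it. These symbols lie outside $Z_0$ and are not read by $O_1$. By Lemma 14, the $g$-weighted fraction missed by $O_1$ and the trimmed sets is at least
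$$w\prod_\sigma(1-y_e|A_\sigma|/T)-\eta.\tag{4.4}$$

Let $I_\ell=\{i:n_{b_i}\ge\ell\}$. By (4.1), with probability at least $1-\eta$ the symbols $\sigma_\ell$ are distinct, lie outside $Z_0$, and are not read by $O_1$. In that case, Lemma 14 bounds the weighted fraction missed by $O_1\cup O'$ by
$$w\prod_\ell\big(1-\mathbf 1[\text{the type of }\sigma_\ell\text{ is in }J_e]\,|I_\ell|/T\big)+\eta.$$
The types are independent and $\alpha(J_e)\ge y_e$. The expected weighted fraction missed is therefore at most
$$w\prod_\ell(1-y_e|I_\ell|/T)+2\eta.\tag{4.5}$$

It remains to compare the two products. Each position $i$ lies in at most $n_{b_i}$ of the sets $A_\sigma$. Replacing two incomparable sets by their union and intersection preserves these multiplicities and does not increase the product in (4.4). It also increases $\sum_\sigma|A_\sigma|^2$, so the process ends with a chain. The $\ell$th largest member of this chain is contained in $I_\ell$. Hence the product in (4.5) is at most the product in (4.4).

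Averaging over $\tau$, summing over $e$, and multiplying by $M$ proves (4.3). ∎

The construction takes time $n^{O(1)}$ times a bounded factor. By Lemma 15, a polynomial-time $V$-approximation on this class would distinguish the YES and NO cases within such a time bound, contradicting ETH. Together with Lemma 16, this proves Theorem 3.

## 5 Concluding Remarks

**Closed forms.** Theorem 2 evaluates $\rho(r,k)$ when $k\ge2$ and $r$ is large relative to $\ln k$, and asymptotically when $r$ is fixed. We leave other values open. For example, we prove $\rho(1,2)\le\frac{11}6$ but do not determine $\rho(1,2)$.

**Natural hard classes.** The set systems of Section 4 are built for the reduction. It would be interesting to find a familiar problem with an exact prize-collecting algorithm whose approximability deteriorates with the fixed constant $k$.

**Running time.** Enumeration is needed both for the expensive sets and for the large coordinates of a plan. We do not know whether the factor $(1+\epsilon)\rho(r,k)$ can be attained in time $f(k,\epsilon)n^{O(1)}$.
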